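# On the Lognormal Cost of Exhaustive Backtracking: Random $k$-SAT for Large $k$, and Random Graph Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a lognormal limit law for the cost of exhaustive backtracking in a fixed variable order. Let $k$ be sufficiently large, and take a random $k$-SAT formula with $n$ variables at any constant clause density. The logarithm of the cost, centered and divided by $\sqrt n$, converges to a nondegenerate normal distribution. The same holds for coloring a sparse random graph with $q\ge3$ colors, once the average degree exceeds an explicit constant. Our main tool also determines the number of satisfying assignments. For every $\varepsilon>0$ and $k\ge k_0(\varepsilon)$, this number is asymptotically lognormal at all positive densities below $(1-\varepsilon)2^k\ln2$, with the growth rate predicted by the replica method.

## 1 Introduction

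We study how the cost of a search varies from one random problem to the next. Chen [1995] found that the cost of iterative deepening on the 15-puzzle is close to lognormal, and used the fitted distribution to choose the resource bound in bootstrap search. The same shape was later reported for backtracking on unsolvable constraint problems [Frost et al., 1997], and it is a standard model in the study of cutoffs and restarts [Lorenz, 2018]. The usual explanation is that the size of a search tree is a product of many branching ratios [Rish and Frost, 1997]. These ratios are dependent, however, so the explanation is not a proof.

In this paper, we prove the law for exhaustive backtracking on two standard problem distributions. The first is graph coloring above an explicit degree, where the law follows from known results and serves as an example. The second is $k$-SAT for large $k$, which needs new theory about the number of solutions of a random formula. We know of no earlier lognormal limit theorem for search cost on either distribution. We do not prove the law for sliding-tile puzzles.

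Our work is related to average-case analyses of backtracking [Brown and Purdom, 1981; Bender and Wilf, 1985; Xu and Li, 2001]. These compute the mean cost, which can be dominated by exponentially rare problems. Our concern is the typical cost and the fluctuations around it.

Our work is closest to that of Chatterjee et al. [2024], who proved that the number of solutions of random 2-SAT is lognormal below the threshold. For $k\ge3$, even the growth rate predicted by Monasson and Zecchina [1996] has been difficult to verify. It was established for weak soft constraints [Talagrand, 2001], and at densities of order $(\ln k)/k$ [Montanari and Shah, 2007; Chatterjee et al., 2025]. Decorrelation of variables is known up to density $2^k/\mathrm{poly}(k)$ [Chen et al., 2025]. Nearer the satisfiability threshold, which is $2^k\ln2-O(k)$ [Achlioptas and Peres, 2004], belief propagation has been justified for soft constraints under a decorrelation hypothesis [Coja-Oghlan et al., 2022]. For large $k$, we obtain the growth rate and the limit law unconditionally, for hard constraints, up to a fraction $1-\varepsilon$ of the threshold.

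## 2 Algorithm

```
Algorithm Backtrack(x₁, …, x_t)
  if t = n then report a solution;
  else for each value of x_{t+1} do
    if no constraint on x₁, …, x_{t+1} alone is violated
      then Backtrack(x₁, …, x_{t+1});
```

Figure 1: Exhaustive backtracking in a fixed order.

The algorithm in Figure 1 starts from the empty assignment, and either lists all solutions or proves that there are none. On an unsolvable problem it coincides with ordinary backtracking. Let $Z_t$ be the number of consistent assignments to the first $t$ variables. The *cost* is the number of calls,
$$C=Z_0+Z_1+\dots+Z_n .$$
The running time is within a polynomial factor of $C$, so it obeys the same limit laws. Let $P$ denote the standard normal distribution function.

**Definition 1** *Random variables $X_n$ are asymptotically lognormal with parameters $\mu$ and $\sigma>0$ if there are numbers $a_n=\mu n+o(n)$ such that, for every $z$,*
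$$\Pr\big(X_n\le e^{a_n+z\sigma\sqrt n}\big)\to P(z).$$

## 3 A Graph Coloring Example

Suppose that we color a uniformly random graph with $n$ vertices and $\lceil dn/2\rceil$ edges, using $q$ colors. Put $\lambda=\ln\frac q{q-1}$ and $d^*=(\ln q)/\lambda$. For three colors, $d^*\approx2.71$.

**Theorem 1** *For fixed $q\ge3$ and $d>d^*$, the cost $C$ is asymptotically lognormal with*
$$\mu=\frac{\ln^2q}{2\lambda d},\qquad \sigma^2=\frac{\ln^2q}{2d}\Big(1-\Big(\frac{d^*}d\Big)^2\Big).$$

Each vertex multiplies the width of the search tree by $q$, and each edge multiplies it by about $1-1/q$. The widest level is reached while the subproblem is still easily solvable, even if the whole problem is not. The logarithm of its width is essentially a linear function of the number of edges seen so far, and that number is approximately normal.

This argument depends on the symmetry between colors. In a formula, each variable leans toward the sign with which it occurs more often. The fraction of solutions that a clause removes therefore depends on the rest of the formula.

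## 4 Theory

In this section, we state the results for $k$-SAT; the proofs are in the appendix. A random formula of density $\alpha$ has $\lfloor\alpha n\rfloor$ independent clauses, each on $k$ distinct random variables with fair signs.

We first recall the predicted growth rate. For a distribution $\pi$ on $(0,1)$, define $T_\beta\pi$ as follows. Take a Poisson number of clauses, with mean $k\beta$. Give each clause $a$ a fair sign and a product $v_a$ of $k-1$ independent samples from $\pi$. Put
$$A=\prod_{a\text{ positive}}(1-v_a),\qquad B=\prod_{a\text{ negative}}(1-v_a).\tag{1}$$
Then $T_\beta\pi$ is the law of $A/(A+B)$. The following quantities describe a formula of density $\beta$.

| Quantity | Meaning |
|---|---|
| $\pi_\beta$ | The weak limit of $T_\beta^r\delta_{1/2}$ as $r\to\infty$. It is the law of the fraction of solutions in which a random literal is false. |
| $\phi(\beta)$ | The mean of $\ln(1-p_1\cdots p_k)$ for independent $p_i\sim\pi_\beta$. It is the effect of one more clause. |
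| $s(\beta)$ | The growth rate $\ln2+\int_0^\beta\phi(b)\,db$. |

Their existence in the ranges below is part of what we prove.

**Theorem 2** *For every $\varepsilon\in(0,1)$ there is a $k_0$ such that, for $k\ge k_0$ and fixed $0<\alpha<(1-\varepsilon)2^k\ln2$, the number $Z_n$ of satisfying assignments is asymptotically lognormal with $\mu=s(\alpha)$ and some $\sigma=\sigma(k,\alpha)>0$.*

The first $\tau n$ variables span a formula of density about $\alpha\tau^{k-1}$. The widest level of the search tree lies well inside the range of Theorem 2, so the next theorem needs no upper limit on the density. In particular, it covers densities above $2^k\ln2$, where the formula is unsatisfiable with high probability.

**Theorem 3** *For all sufficiently large $k$, the equation*
$$s(\beta)+(k-1)\beta\phi(\beta)=0$$
*has a unique root $\beta^*$ in $(0,2^{k-1}\ln2)$, and $\beta^*\sim2^k(\ln2)/k$ as $k\to\infty$. For every fixed $\alpha>0$, the cost $C$ is asymptotically lognormal with some $\sigma>0$ and*
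$$\mu=\tau\,s(\alpha\tau^{k-1}),\qquad\tau=\min\{1,(\beta^*/\alpha)^{1/(k-1)}\}.$$

The proofs borrow several tools. We use balancing weights [Achlioptas and Peres, 2004], the counting of pairs of solutions [Mézard et al., 2005], and the pinning lemma [Montanari, 2008; Raghavendra and Tan, 2012]. Seeking a contraction by removing one variable is the method of Talagrand [2001]. Computing a martingale variance from two correlated formulas follows Chatterjee et al. [2024].

The main new step is Lemma 4. It shows that once two random solutions are known to have small overlap, the marginal of a variable is determined by its neighborhood. We also treat the depth of a node as part of the random configuration, which lets us handle all the widest levels at once.

## 5 Application to Resource Bounds

Let $\mathsf{local}(c)$ be Backtrack with cost cutoff $c$, and let $F(c)$ be the probability that it finishes. Under the assumptions of Theorem 1 or 3, continuity of $P$ gives
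$$\sup_c\Big|F(c)-P\Big(\frac{\ln c-a_n}{\sigma\sqrt n}\Big)\Big|\to0 .$$
The cutoff $c_p$ needed to finish a fixed fraction $p\in(0,1)$ of the problems therefore satisfies
$$\ln c_p=a_n+\sigma\sqrt n\,P^{-1}(p)+o(\sqrt n).$$
Thus two quantiles determine all the others to this accuracy. This justifies, in our setting, the kind of quantile fitting used by Chen [1995].

The fit should not be extrapolated to the mean. In the coloring example, counting balanced colorings of the first $yn$ vertices gives
$$\tfrac1n\ln\mathbf EC\ge y\ln q+\tfrac d2\ln(1-y^2/q)-o(1).$$
At $y=(q\ln q)/d$, this bound is asymptotic to $q\ln^2q/(2d)$ as $d\to\infty$. The lognormal prediction $\mu+\sigma^2/2$ is asymptotic to $(1/\lambda+1/2)\ln^2q/(2d)$, and $1/\lambda+1/2<q$. For large $d$, the true mean is therefore exponentially larger than the mean of the fitted distribution.

## 6 Conclusion

We have proved that exhaustive backtracking has lognormal cost on random $k$-SAT for large $k$, and on random graph coloring above the degree $d^*$. For large $k$, we have also found the growth rate and limit law of the number of solutions over nearly all of the satisfiable range.

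Several cases remain open. Our estimates do not reach 3-SAT. We have not treated unit propagation, dynamic variable orders, or a search that stops at its first solution. Chen's original case, sliding tiles with the Manhattan distance heuristic, is also unproved.

## A Proofs

We write "whp" for "with probability tending to 1". Asymptotic notation refers to $n\to\infty$, except that $o_k(1)$ tends to zero as $k\to\infty$ with $\varepsilon$ fixed.

**Proof (Theorem 1)** We use the following result [Bapst et al., 2017]. For $q\ge3$ and fixed $d'<2(q-1)\ln(q-1)$, the number $Z$ of $q$-colorings of a random graph with $t$ vertices and $\lceil d't/2\rceil$ edges satisfies $\ln Z=\ln\mathbf EZ+O_P(1)$. Here $\ln\mathbf EZ=t\ln q-\lambda d't/2+O(\ln t)$. The result applies to $d'=d^*$. For $q=3$ we have $d^*<2.71<4\ln2$, and for $q\ge4$ we have $d^*<q\ln q<2(q-1)\ln(q-1)$.

Let $m=\lceil dn/2\rceil$ and $\tau=d^*/d$. Let $M_t$ count the edges among the first $t$ vertices, and put $L_t=t\ln q-\lambda M_t$. The graph can be coupled with $m$ independent edges so that only $O_P(1)$ edges differ. By Donsker's theorem, the process $(M_{\lfloor yn\rfloor}-my^2)/\sqrt m$ converges to a Brownian bridge evaluated at $y^2$.

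The drift $y\ln q-\lambda dy^2/2$ is a parabola with maximum $\mu$ at $y=\tau$. Hence $\max_tL_t=L_{\lfloor\tau n\rfloor}+o_P(\sqrt n)$, and the same holds for $L_T$ whenever $T=\tau n+O_P(\sqrt n)$. Also, $(L_{\lfloor\tau n\rfloor}-\mu n)/\sqrt n$ is asymptotically normal with variance $\lambda^2(d/2)\tau^2(1-\tau^2)=\sigma^2$.

Whp all degrees are at most $\ln n$. Any coloring of $t$ vertices has at most $(1-1/q)t^2/2$ bichromatic pairs, so $\mathbf E(Z_t\mid M_t)\le e^{L_t+M_t/(t-1)}$ for $t\ge2$. Markov's inequality and a union bound give $\ln C\le\max_tL_t+O(\ln n)$ whp.

Conversely, let $T$ be the largest $t$ with $M_t\le\lceil d^*t/2\rceil$. Then $T=\tau n+O_P(\sqrt n)$, and whp $M_T\ge d^*T/2-\ln n$. Given $T$ and $M_T$, the graph on the first $T$ vertices is uniform. Add random edges to it until there are $\lceil d^*T/2\rceil$, and apply the quoted result. This gives $\ln C\ge\ln Z_T\ge L_T-O(\ln n)$ whp. ∎

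**Notation for $k$-SAT.** Fix $\varepsilon$, take $k$ large, and put
$$\bar\beta=(1-\varepsilon)2^k\ln2,\qquad\theta=10^{-4},\qquad\Lambda=n^{1/4}.$$
Until the final step, the literals of a clause are drawn independently, so variables may repeat.

A *window* is a sequence of nonempty integer intervals $I\subseteq[1,n]$ whose two endpoints, divided by $n$, converge to the same $\tau>0$. Put $N=\max I$. A *node* is a vector $x\in\{\pm1\}^t\times\{0\}^{N-t}$ with $t\in I$, where 0 means unassigned. A clause $e$ has weight $\psi_e(x)=e^{-\Lambda}$ if all its literals are assigned false, and weight 1 otherwise.

A *system* has $M\le\bar\beta N$ clauses of length $k$ and $M'$ *short* clauses of length $k-1$. All its literals are independent and uniform on the variables in $[N]\setminus S$, where $M',|S|\le\ln^3n$. It is *plain* if $M'=0$ and $S=\emptyset$. Put $\tilde Z=\sum_x\prod_e\psi_e(x)$, and let $\nu$ be the corresponding distribution on nodes. We write $\nu(f)$ for the mean of $f$. Fresh literals and clauses are also drawn on $[N]\setminus S$. For a given window, Lemmas 1 and 2 hold for large $n$, uniformly in $M$, $M'$ and $S$.

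Call $\nu$ *spread* if every distribution $\nu'\le e^{\sqrt n}\nu$ satisfies $\sum_i\nu'(x_i)^2\le\theta N$.

**Lemma 1** *In every system, $\nu$ is spread with probability at least $1-e^{-n^{1/3}}$.*

**Proof** First take a single level $t$ with $bt$ clauses of length $k$ and $S=\emptyset$, where $b\le(1-\varepsilon/2)2^k\ln2$. The overlap of two assignments is $R=\frac1t\sum x_ix_i'$. At most $4^te^{-tJ(R)}$ pairs have overlap $R$, where
$$J(R)=\tfrac{1+R}2\ln(1+R)+\tfrac{1-R}2\ln(1-R)\ge R^2/2 .$$
Fix $R_0\in(0,1)$ with $J(R_0)\ge(1-\varepsilon/4)\ln2$.

We begin with a lower bound on $\tilde Z$. Let $c=1/(2^k-k)$. Give a clause with literal values $y\in\{\pm1\}^k$ the weight
$$w(y)=\Big(1-c\sum_jy_j\Big)\mathbf 1[y\ne(-1,\dots,-1)].$$
Its Fourier coefficients are $1-c$ in degree 0, zero in degree 1, and $\pm c$ in higher degrees. Thus $W=\sum_x\prod_ew$ has mean $2^t(1-c)^{bt}$, and
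$$\frac{\mathbf EW^2}{(\mathbf EW)^2}\le\sum_R\exp t\Big[-J(R)+\frac{bc^2}{(1-c)^2}\big((1+R)^k-1-kR\big)\Big].$$
The second term in the bracket is at most $(1-\varepsilon/3)\ln2$ for all $R$, and at most $o_k(1)R^2$ for $|R|\le R_0$. So the bracket is nonpositive. By the Paley–Zygmund inequality, $W\ge\mathbf EW/2$ with probability at least $1/(4t+4)$.

By Hoeffding's inequality and a union bound, with probability at least $1-2^te^{-2t}$ the sum of all literal values is at least $-2t\sqrt{k2^k}$ for every $x$. Since $w(y)\le e^{-c\sum y_j}$ and $w$ vanishes on falsified clauses, this implies $W\le e^{o_k(1)t}\tilde Z$. Hence
$$\ln\tilde Z\ge t\big(\ln2-b2^{-k}-o_k(1)\big)\tag{2}$$
with probability $\Omega(1/t)$. Replacing a clause changes $\ln\tilde Z$ by at most $\Lambda$. McDiarmid's inequality therefore gives (2), with a larger $o_k(1)$, with probability $1-e^{-\Omega(\sqrt n)}$.

The expected total $\psi$-weight of the pairs with overlap $R$ is at most
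$$\exp t\big[2\ln2-2b2^{-k}-J(R)+b4^{-k}(1+R)^k+o(1)\big].$$
Splitting again at $R_0$, we have $-J(R)+b4^{-k}(1+R)^k\le-c_0$ for all $R\ge\theta/2$, where $c_0>0$ depends only on $\varepsilon$. By Markov's inequality and (2),
$$\nu^{\otimes2}(R\ge\theta/2)\le e^{-c_0t/2}$$
with probability $1-e^{-\Omega(\sqrt n)}$. On this event, every $\nu'\le e^{3\sqrt n}\nu$ has $\frac1t\sum\nu'(x_i)^2=\nu'^{\otimes2}(R)\le\theta/2+o(1)$.

For a plain system, apply this at every level $t\in I$, conditioning on the number of clauses inside $[t]$. Decompose any $\nu'\le e^{2\sqrt n}\nu$ by level. Levels of $\nu'$-mass below $e^{-\sqrt n}$ are negligible, and the bound just proved applies to the others. Convexity gives $\sum\nu'(x_i)^2\le\theta N$.

Finally, short clauses change $\nu$ by a factor of at most $e^{\Lambda M'}\le e^{\sqrt n}$. Avoiding $S$ amounts to conditioning on an event of probability $e^{-O(\ln^3n)}$. ∎

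**Lemma 2** *In a plain system, let $e$ be a fresh clause and $G=-\ln\nu(\psi_e)$. Then $\mathbf EG^8=O(1)$.*

**Proof** In any system, put $H_\ell=-\ln\nu(\ell\text{ is not false})$. Let $f(z)$ be the fraction of literals with $H_\ell>z$. Let $\hat H$ be the minimum of $\Lambda$ and the values $H_\ell$ of three fresh literals.

If $H_\ell>2$, the mean of its variable has absolute value at least $1-2e^{-2}$. So $f(2)\le\theta$ when $\nu$ is spread. For a fresh clause of either length, $G\le\Lambda$ and $G\le\min_{\ell\in e}H_\ell$. Given a spread $\nu$, the probability that $G>z$ is therefore at most $f(z)^{k-1}\le\theta^{k-4}f(z)^3$ for $2\le z<\Lambda$. With Lemma 1, this gives
$$\mathbf EG^8\le257+\theta^{k-4}\,\mathbf E\hat H^8 .\tag{3}$$

Call a variable *regular* if it is in no short clause, occurs at most $\ln n$ times, and never occurs twice in one clause. The number of irregular variables has third moment $n^{o(1)}$. Three fresh literals are thus all irregular with probability $n^{-3+o(1)}$, which contributes $o(1)$ to $\mathbf E\hat H^8$ because $\Lambda^8=n^2$.

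Let $\ell$ be a literal of a regular variable $i$ that lies in $D$ clauses. Delete these clauses to obtain $\nu_0$. Then put them back one at a time with $i$ erased, as short clauses $e_1,\dots,e_D$, obtaining $\nu_1,\dots,\nu_D$. Erasing a literal can only lower a weight, and $\nu_0$ is invariant under flipping $x_i$. Hence
$$\nu(\ell\text{ is not false})\ge\tfrac12\nu_0\Big(\prod_a\psi_{e_a}\Big)=\tfrac12\prod_a\nu_{a-1}(\psi_{e_a}).\tag{4}$$
Given $i$, its regularity and $D$, each $\nu_{a-1}$ belongs to a system with excluded set $S\cup\{i\}$, and $e_a$ is fresh for it.

Let $Q_j$ be the maximum of $\mathbf E\hat H^8$ over systems with $M',|S|\le j\ln n$. Sum over which of the three literals is regular, and use (3) and (4). For $j\le\lceil3\ln n\rceil$, we get
$$Q_j\le3\max\mathbf E(D+1)^8\,\big(257+\theta^{k-4}Q_{j+1}\big)+o(1).$$
The moment $\mathbf E(D+1)^8$ is at most an absolute constant times $(k2^k)^8$, and $2^8\theta<1$. So $Q_j\le O(1)+Q_{j+1}/2$ for large $k$. Every $Q_j$ is at most $n^2$, so iteration gives $Q_0=O(1)$. Now apply (3). ∎

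Call a distribution on $(0,1)$ *tame* if it is symmetric about $1/2$ and $\mathbf E(1-p)^{-1}\le2+2\theta$. By symmetry, $\mathbf E(1-p)^{-1}=2\,\mathbf E(1-(2p-1)^2)^{-1}$. Tameness therefore implies $\mathbf E(2p-1)^2\le\theta$.

**Lemma 3** *Let $(p_l,\bar p_l)$, $l=1,\dots,j$, be independent pairs in $[0,1]^2$, where $j\ge k-2$. Suppose that $\mathbf E(2p_l-1)^2$ and $\mathbf E(2\bar p_l-1)^2$ are at most $2\theta$, and that $\mathbf E(1-\bar p_l)^{-1}\le3$. Then*
$$\mathbf E\left(\frac{\prod_l\max(p_l,\bar p_l)}{1-\prod_l\bar p_l}\right)^2\le0.3^{\,j}.\tag{5}$$
*Moreover, $T_\beta$ preserves tameness for $\beta\le\bar\beta$.*

**Proof** We have $1-\prod\bar p_l\ge\prod(1-\bar p_l)^{1/j}$ and $\mathbf E\max(p_l,\bar p_l)^2\le(\frac12+\sqrt{2\theta})^2<0.27$. By Hölder's inequality, each index contributes a factor of at most $3^{2/j}\,0.27^{1-2/j}\le0.3$.

In (1), $A$ and $B$ are independent and identically distributed. For tame $\pi$, the Poisson product formula and (5) give
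$$\mathbf E\frac{A+B}B=1+\exp\Big(\frac{k\beta}2\,\mathbf E\frac{v^2}{1-v}\Big)\le1+\exp(k2^k0.3^{k-1})\le2+2\theta.\qquad∎$$

We need two standard facts. The first is *local convergence*. In a sparse random formula, the empirical distribution of radius-$r$ neighborhoods converges in probability to that of the corresponding Poisson branching tree. This remains true when the clauses come in several marked groups.

The second is the *pinning lemma*. Choose $L$ uniformly from $\{0,\dots,\lfloor\ln n\rfloor\}$ and choose $L$ fresh variables, the *pins*. Let $\omega$ be their values in a sample from $\nu$. For any fixed $j$, the conditional law of $j$ further fresh variables given $\omega$ is within expected total variation $o(1)$ of the product of its marginals.

To see this, let $h_i$ be the mean entropy of one fresh variable given $i$ others. The $h_i$ are nonincreasing in $[0,\ln3]$. The mean relative entropy in question is $\mathbf E\sum_{i<j}(h_L-h_{L+i})=O(1/\ln n)$, and Pinsker's inequality applies.

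Put $p_\ell=\nu(\ell\text{ is false}\mid\omega)$. Consider the clauses that contain a variable at distance less than $r$ from the variable of $\ell$. If they form a tree, let $\bar p^{\,r}_\ell$ be the fraction of their solutions in which $\ell$ is false. Otherwise, and for $r=0$, let it be $1/2$. When $M/N\to\beta$, the empirical law of these numbers converges in probability to the tame law $T_\beta^r\delta_{1/2}$.

**Lemma 4** *Consider systems with $M/N\to\beta$, $M'=0$ and $|S|$ bounded. For a fresh literal $\ell$,*
$$\limsup_n\mathbf E(p_\ell-\bar p^{\,r}_\ell)^2\le2^{-r}.$$

**Proof** Let $\epsilon_r$ be the supremum of the left side over all such sequences of systems. Since $\epsilon_0\le1$, it suffices to show that $\epsilon_{r+1}\le\epsilon_r/2$.

*Removing a variable.* Whp the variable $i$ of $\ell$ is at most $\min I$, is not a pin, and is repeated in no clause. Its degree $D$ is asymptotically Poisson with mean $k\beta$. Condition on these events, on $i$, and on a fixed value of $D$. Delete the $D$ clauses to obtain the *base* system, with distribution $\nu_0$. Their other literals are fresh for the base, and the signs of $i$ in them are fair.

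Put $w_\omega=\nu_0(\omega)$. Let $A^*_\omega$ be the mean, under $\nu_0(\cdot\mid\omega)$, of the product of the weights of the deleted clauses containing $\ell$, with $i$ erased. Define $B^*_\omega$ likewise for the negation of $\ell$. Then
$$p_\ell=\frac{A^*_\omega}{A^*_\omega+B^*_\omega},\qquad\nu(\omega)\propto w_\omega(A^*_\omega+B^*_\omega).$$

For a deleted clause $a$, let $v_a$ and $\bar v_a$ be the products of the base values $p$ and $\bar p^{\,r}$ over its other literals. Form $A_\omega,B_\omega$ and $\bar A,\bar B$ from these products as in (1). Whp $\bar p^{\,r+1}_\ell$ equals $c=\bar A/(\bar A+\bar B)$.

*Removing the reweighting.* Put
$$X=A^*_\omega/\bar A,\quad Y=B^*_\omega/\bar B,\quad z=cX+(1-c)Y,\quad u=(X-1)^2+(Y-1)^2 .$$
Then $\nu(\omega)\propto w_\omega z$, $\;p_\ell-c=c(1-c)(X-Y)/z$, and $(z-1)^2\le u$. Considering $z\ge1/2$ and $z<1/2$ separately shows that $z(p_\ell-c)^2\le2u$.

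Let $U=\sum w_\omega u$. If $U\le1/4$, then $\sum w_\omega z\ge1/2$. So in every case
$$\sum_\omega\nu(\omega)(p_\ell-c)^2\le\min(1,4U).\tag{6}$$
The point of (6) is that the weights $w_\omega$ do not depend on the deleted clauses.

The variables $1/\bar A$ and $1/\bar B$ are bounded in probability. Hence the following changes alter the mean of the right side of (6) by $o(1)$.

- Replace $A^*_\omega,B^*_\omega$ by $A_\omega,B_\omega$, using the pinning lemma.
- Assume that $\nu_0$ is spread, and omit those $\omega$ with $w_\omega<e^{-\sqrt n}$. Their total weight is at most $3^Le^{-\sqrt n}$.
- Reset $p=\bar p=1/2$ on the $o(n)$ variables above $\min I$.
- Do the same on the variables with $\bar p\notin[\kappa_n,1-\kappa_n]$, where $\kappa_n\to0$ sufficiently slowly.

After these changes, the following holds whp for every remaining $\omega$. The pair $(p,\bar p)$ of a fresh literal satisfies the hypotheses of Lemma 3. Both of its coordinates have mean exactly $1/2$, because the sign of the literal is fair.

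*Contraction.* Fix the base, the pins and $\omega$. Let $\delta=\mathbf E(p-\bar p)^2\le1$ for a fresh literal, and put $\eta=k^2\,0.3^{k-2}$. For one deleted clause, let $\zeta=(\bar v-v)/(1-\bar v)$. Telescoping the product gives
$$|\zeta|\le\sum_j|p_j-\bar p_j|\,\frac{\prod_{l\ne j}\max(p_l,\bar p_l)}{1-\prod_{l\ne j}\bar p_l},$$
so $\mathbf E\zeta^2\le\eta\delta$ by (5). Also $\zeta=\bar v-v+\zeta\bar v$ and $\mathbf Ev=\mathbf E\bar v=2^{1-k}$. By the Cauchy–Schwarz inequality,
$$|\mathbf E\zeta|=|\mathbf E\zeta\bar v|\le\eta\sqrt\delta .$$

Now $X$ is a product of $D$ independent factors, each equal to $1+\zeta$ or to $1$ according to a fair sign. Therefore
$$|\mathbf EX-1|\le D\eta\sqrt\delta\,e^{D\eta},\qquad\operatorname{Var}X\le D\eta\delta\,e^{3D\eta}.$$
It follows that $\mathbf E(X-1)^2\le D\eta e^{4D\eta}\delta$, and the same holds for $Y$.

The mean of $\sum w_\omega\delta$ has limit superior at most $\epsilon_r$, since the base systems are of the kind in the lemma. Averaging (6) over the Poisson variable $D$ gives
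$$\epsilon_{r+1}\le8\,\mathbf E\big[D\eta e^{4D\eta}\big]\,\epsilon_r\le\epsilon_r/2,$$
because $k\beta\eta\le k^32^k0.3^{k-2}=o_k(1)$. ∎

By Lemma 4, the laws $T^r_\beta\delta_{1/2}$ are Cauchy in quadratic Wasserstein distance. So $\pi_\beta$ exists, and it is tame by Fatou's lemma. For $\beta>0$ it is not a point mass. Indeed, with a probability independent of $r$ there is exactly one clause in (1). In that case $|p-\frac12|\ge v/4$, and $\mathbf Ev=2^{1-k}$.

For a fresh clause $e$ in a plain system with $M/N\to\beta$, Lemma 4 and the pinning lemma give
$$\limsup_n\mathbf E\Big|\nu(\psi_e)-\Big(1-\prod_{\ell\in e}\bar p^{\,r}_\ell\Big)\Big|\le k2^{-r/2}.\tag{7}$$
Hence $\ln\nu(\psi_e)$ converges in distribution to $\ln(1-p_1\cdots p_k)$, with independent $p_i\sim\pi_\beta$. By Lemma 2, its first two moments converge as well.

**Lemma 5** *Take $m=\lfloor\alpha n\rfloor$ random clauses on $n$ variables and a window with $0<\beta=\alpha\tau^{k-1}<\bar\beta$. Let $\tilde Z_I$ be the total weight of its nodes. Then:*

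*(a) $\sum_{t\in I}Z_t/\tilde Z_I\to1$ in probability;*

*(b) $\frac1n\mathbf E\ln\tilde Z_I\to\tau s(\beta)$;*

*(c) $(\ln\tilde Z_I-\mathbf E\ln\tilde Z_I)/\sqrt n$ converges to a nondegenerate centered normal law.*

**Proof** Given their number $M$, the clauses inside $[N]$ form a plain system. We have $M/N\to\beta$ in probability. The event $M>\bar\beta N$ is exponentially unlikely and can be ignored in all the moments below.

(a) Removing one clause at a time shows that the expected number of clauses falsified by a sample from $\nu$ is at most $M\,\mathbf Ee^{G-\Lambda}$. Since $G\le\Lambda$, Lemma 2 bounds this by $M(e^{-\Lambda/2}+O(\Lambda^{-8}))=o(1)$. The ratio in (a) is the $\nu$-probability that no clause is falsified.

(b) For a single level, add the clauses one at a time. When $j/N\to b$, the $j$th clause changes the mean of $\ln\tilde Z$ by $\phi(b)+o(1)$. These increments are uniformly bounded by Lemma 2, so bounded convergence gives the claim. For a general window, $\ln\tilde Z_I$ is within $\ln n$ of the largest value for a single level. By McDiarmid's inequality, all these values are uniformly within $o(n)$ of their means, outside an event of superpolynomially small probability.

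(c) Expose the clauses $e_1,\dots,e_m$ in order. Let $\Delta(e,\Phi)$ be the change in $\ln\tilde Z_I$ when $e$ is added to a formula $\Phi$ of $m-1$ clauses. It equals $\ln\nu(\psi_e)$ if $e$ lies inside $[N]$, and zero otherwise. Let $\Phi_j$ consist of all clauses except $e_j$, and put
$$\chi_j(e)=\mathbf E[\Delta(e,\Phi_j)\mid e_1,\dots,e_{j-1}].$$
The $j$th martingale difference is $\chi_j(e_j)-\mathbf E_e\chi_j(e)$, with conditional variance $V_j=\operatorname{Var}_e\chi_j(e)$. The differences have bounded fourth moments by Lemma 2. By the martingale central limit theorem [Hall and Heyde, 1980, Corollary 3.1], it suffices to show that $\frac1n\sum V_j$ converges in probability to a positive constant.

Given $\kappa\in(0,1)$, define
$$g(e,\Phi)=\mathbf 1[e\text{ inside }[N]]\,\max\Big(-K,\ \ln\Big(1-\prod_{\ell\in e}\bar p^{\,r}_\ell\Big)\Big).$$
Choose first $K$ by Lemma 2, and then $r$ by (7), so that $\limsup\|\Delta-g\|_2\le\kappa$. Define $\chi^g_j$ and $V^g_j$ with $g$ in place of $\Delta$. By the Cauchy–Schwarz inequality, $\mathbf E|V_j-V_j^g|\le O(\kappa)+o(1)$ uniformly in $j$.

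Let $\Phi'_j$ share the first $j-1$ clauses of $\Phi_j$ and be otherwise independent. Then $\mathbf E_e\chi^g_j$ and $\mathbf E_e(\chi^g_j)^2$ are conditional means of
$$\mathbf E_e\,g(e,\Phi_j)\quad\text{and}\quad\mathbf E_e\,g(e,\Phi_j)g(e,\Phi'_j).$$
Both are averages of bounded functions of radius-$r$ neighborhoods, in a formula with three groups of clauses. By local convergence, $V^g_j$ converges in mean to a constant $V^g(y)$ whenever $j/m\to y$. So $\frac1n\sum V_j^g\to\alpha\int_0^1V^g$ in mean. Letting $\kappa\to0$ shows that $\frac1n\sum V_j$ converges in mean to a constant $\sigma^2$.

Since $\pi_\beta$ is not a point mass, $\operatorname{Var}\Delta$ has a positive limit $V_0$. As $y\to1$, the neighborhoods in $\Phi_j$ and $\Phi_j'$ agree with probability tending to 1. Hence $V^g(y)\to\lim\operatorname{Var}g=V_0+O(\kappa)$. Taking $\kappa$ small, we obtain $\liminf\mathbf EV_j\ge V_0/2$ for all $y$ in an interval ending at 1. Thus $\sigma>0$. ∎

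**Lemma 6** *On $[0,\bar\beta]$, we have $-2^{-k}-0.3^k\le\phi\le-2^{-k}$, and $\phi$ has Lipschitz constant at most $2k^2\,0.09^{k-1}$.*

**Proof** The first claim follows from (5) and the inequality $v\le-\ln(1-v)\le v+v^2/(1-v)$.

For tame laws, let $\rho(\pi,\pi')$ be the supremum of $|\int f\,d(\pi-\pi')|$ over $f\in C^2[0,1]$ with $|f''|\le1$. The means agree, so we may assume $f'(1/2)=0$. Then $\hat f(h)=f(1/(1+e^{-h}))$ has $|\hat f'|,|\hat f''|\le1$, and
$$f\Big(\frac A{A+B}\Big)=\hat f\Big(\sum_a\pm\ln(1-v_a)\Big).$$
Consider one input $p$, and let $w$ be the product of the other $k-2$ inputs of its clause. The second derivative in $p$ has absolute value at most $2w^2/(1-w)^2$. Replacing the inputs one at a time and using (5) gives
$$\rho(T_\beta\pi,T_\beta\pi')\le2k^2\beta\,0.3^{k-2}\rho(\pi,\pi')\le\tfrac12\rho(\pi,\pi').$$

One extra clause with a fair sign changes the mean of $\hat f$ by at most $\mathbf E\ln^2(1-v)\le0.3^{k-1}$. Hence $\rho(T_\beta\pi,T_{\beta'}\pi)\le k\,0.3^{k-1}|\beta-\beta'|$. Iterating and passing to the limit,
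$$\rho(\pi_\beta,\pi_{\beta'})\le2k\,0.3^{k-1}|\beta-\beta'|.$$
Replacing the $k$ inputs of $\ln(1-p_1\cdots p_k)$ in the same way gives $|\phi(\beta)-\phi(\beta')|\le k\,0.3^{k-1}\rho(\pi_\beta,\pi_{\beta'})$. ∎

**Proof (Theorems 2 and 3)** With independent literals, Theorem 2 is Lemma 5 for $I=\{n\}$.

For Theorem 3, take $\varepsilon=1/2$ and put $u(\beta)=s(\beta)+(k-1)\beta\phi(\beta)$. By Lemma 6, $u$ is Lipschitz, and almost everywhere
$$u'=k\phi+(k-1)\beta\phi'\le-k2^{-k}+2k^32^k\,0.09^{k-1}<0 .$$
Also $u(\beta)=\ln2-(1+o_k(1))k\beta2^{-k}$. This proves the claims about $\beta^*$. The derivative of $y\,s(\alpha y^{k-1})$ is $u(\alpha y^{k-1})$. So among $y\in[0,1]$ with $\alpha y^{k-1}<\bar\beta$, this function has its unique maximum $\mu>0$ at $y=\tau$.

Write $\tilde Z_t$ for the weight of level $t$, and let $t/n\to y\ne\tau$. We claim that $\limsup\frac1n\mathbf E\ln\tilde Z_t<\mu$. If $y=0$, this follows from $\tilde Z_t\le2^t$. If $0<b=\alpha y^{k-1}<\bar\beta$, it follows from Lemma 5(b).

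If $b\ge\bar\beta$, Jensen's inequality bounds the limit by $y(\ln2-b2^{-k})$, which is negative for $b\ge2^k$. For $\bar\beta\le b<2^k$ we have $y\le\tau(2^k/\beta^*)^{1/(k-1)}=(1+o_k(1))\tau$. The bound is then at most $(\frac12+o_k(1))\tau\ln2$, whereas $\mu=(1-o_k(1))\tau\ln2$. This proves the claim.

By compactness and McDiarmid's inequality, for every fixed $\kappa>0$ the levels with $|t/n-\tau|\ge\kappa$ have total weight $o(\tilde Z_{\lfloor\tau n\rfloor})$ whp. Letting $\kappa$ decrease slowly produces a deterministic window $I$ outside which the weight is negligible. Since $Z_t\le\tilde Z_t$, Lemma 5(a) gives $C/\tilde Z_I\to1$ in probability. Parts (b) and (c) now give the theorem for independent literals.

It remains to require distinct variables in each clause. That model is ours conditioned on an event whose probability is bounded away from zero. So $C/\tilde Z_I\to1$ and, in Theorem 2, $Z_n/\tilde Z_n\to1$ still hold in it.

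The model can also be generated by resampling the $O_P(1)$ clauses that repeat a variable. This changes $\ln\tilde Z_I$ by $O_P(\Lambda)=o_P(\sqrt n)$, so the limit law is unchanged. ∎
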